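# The exact worst-case non-ergodic exponent of the Jacobian augmented Lagrangian method with LQP regularization for blocks of unequal regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal (LQP) regularization, under the parameter conditions of Li and Yuan. They proved an $o(1/t)$ rate for the squared step under a rank assumption and a restriction on the logarithmic weight. They also proved a linear rate under assumptions that include strong convexity and smoothness of every block. We give each block its own order of uniform convexity and its own order of Hölder smoothness, either of which may be void. For every such assignment we determine the worst-case exponent $K$ of the squared step, by a formula involving a maximum over the partitions of the blocks into two groups. The bound $O(t^{-K})$ holds for every constraint matrix, with a constant depending on that matrix, and needs no interior solution. It is attained for a fixed matrix with at most two variables per block, by objectives that depend on $t$ and have fixed regularity constants. The exponent can depend on all $m$ blocks at once. In particular, there are three block types such that any two give $K=2$, while all three give $K=3/2$.

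**Mathematics Subject Classification.** 90C25, 90C60, 65K05.

**Keywords.** augmented Lagrangian method, Jacobian decomposition, logarithmic-quadratic proximal, non-ergodic rate, lower bound.

## 1. Introduction

This paper concerns the multiple-block model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ x\ge0\Big\},\tag{1.1}$$

where $m\ge2$ and each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex. We write $w=(x,\lambda)$ and assume that the set $\Omega^*$ of saddle points of the Lagrangian is nonempty. The augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2 .$$

The augmented Lagrangian method may diverge if the blocks are updated in parallel [10], and quadratic proximal terms restore convergence [9, 11]. Li and Yuan [13] used instead the LQP term of [1],

$$d(y,z)=\sum_j\Big[\tfrac12(y_j-z_j)^2+\mu\Big(z_j^2\log\frac{z_j}{y_j}+y_jz_j-z_j^2\Big)\Big].$$

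Starting from $x^0>0$, their scheme is

$$\begin{cases}x_i^{k+1}=\operatorname*{argmin}_{x_i>0}\ \mathcal L_\beta(x_1^k,\dots,x_i,\dots,x_m^k,\lambda^k)+r_id(x_i,x_i^k),\quad i=1,\dots,m,\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{1.2}$$

We keep their conditions throughout:

$$\beta>0,\qquad \mu\in(0,1),\qquad\gamma\in(0,2),\qquad r_i>\frac{(m-1)\beta}{1-\mu}\|A_i\|^2.\tag{1.3}$$

Two non-ergodic results are proved in [13]. If $A$ has full column rank and $\mu$ is small, then $\|w^{t+1}-w^t\|^2=o(1/t)$. If every $\theta_i$ is strongly convex with a Lipschitz gradient, the solution is positive and $A$ has full row rank, then convergence is linear. In applications the blocks usually differ in regularity. The test problem of [13] itself mixes piecewise linear costs with powers $|s|^q$, $1<q<5$. We ask how far the non-ergodic rate can be improved when the regularity of each block is prescribed separately.

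For the proximal point method, Brézis and Lions [4] obtained the orders $1/t$ and $1/t^2$ for the squared step, for monotone operators and subdifferentials respectively. The closest results for splitting methods are due to Davis and Yin. They showed that $o(1/t)$ is sharp for Douglas–Rachford splitting [7], and that it improves to $o(1/t^2)$ if one function has a Lipschitz gradient and the step size is restricted [8]. For multiple blocks, see [9] for an $o(1/t)$ rate with quadratic proximal terms, [2] for $O(1/t)$ rates with LQP terms, and [14] for blockwise conditions giving linear convergence of the Gauss–Seidel scheme. Sublinear rates also follow from Hölder error bounds [3]. In our setting that approach uses only the worst exponent among the blocks, and it is in general not sharp (Remark 3.2). We know of no earlier matching bounds for blocks of unequal regularity, even with quadratic proximal terms.

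To state the answer, we give block $i$ a *type* $(\xi_i,\eta_i)\in[0,1]^2$ (Definition 2.1). Uniform convexity of order $q$ gives $\xi_i=2/q$, an $\alpha$-Hölder gradient gives $\eta_i=2\alpha/(1+\alpha)$, and the value $0$ means no assumption. For $S\subseteq\{1,\dots,m\}$ let $\xi_S=\min_{i\in S}\xi_i$ and $\eta_S=\min_{i\in S}\eta_i$, where an empty minimum equals $1$. Define

$$\rho_0=\min\{\min_i\xi_i,\min_i\eta_i\},\qquad \rho_1=\max\{\min_i\xi_i,\min_i\eta_i\},\qquad \tau=\max_S\,(\xi_S+\eta_{S^c}).$$

Then $1+\rho_1\le\tau\le2$. Reading division by zero as $+\infty$, set

$$K_0=\frac{2-\rho_0}{1-\rho_0},\qquad K_1=\frac{\tau-\rho_1}{1-\rho_1},\qquad K=\min\{K_0,K_1\}.\tag{1.4}$$

Our first result is that $\|w^{t+1}-w^t\|^2\le Ct^{-K}$, with linear convergence if $K=\infty$. The constant depends on $A$, $b$, the types and the parameters. It is uniform over problems with bounded regularity constants, starting points and saddle points.

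Our second result is a matching lower bound for every assignment of types with $K<\infty$. The matrix, the dimensions and the regularity constants are fixed. The objective and the starting point depend on $t$, as is usual for worst-case bounds (see [6] for a recent example).

Formula (1.4) shows that the blocks interact. If all blocks are uniformly convex of order $4$, then $K=2$. The same holds if all have $\frac13$-Hölder gradients. If both kinds occur, then $K=1$, as if nothing had been assumed. Moreover, for every $m\ge3$ there are $m$ types for which $K=m/(m-1)$ and deleting any block increases $K$.

Section 2 collects preliminaries. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 gives consequences, and Section 6 concludes.

## 2. Preliminaries

### 2.1. The Type of a Block

**Definition 2.1.** Let $\xi,\eta\in[0,1]$. A convex function $f:\mathbb R^n\to\mathbb R$ has *type $(\xi,\eta)$ on $X$ with constant $L$* if

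$$\|x-x'\|\le L\langle p-p',x-x'\rangle^{\xi/2},\qquad \|p-p'\|\le L\langle p-p',x-x'\rangle^{\eta/2}$$

for all $x,x'\in X$, $p\in\partial f(x)$ and $p'\in\partial f(x')$. Here $0^0=1$.

For $\xi>0$, the first inequality is uniform convexity of order $2/\xi$. Suppose that $X$ is bounded. Then every convex $f$ has type $(0,0)$, and the second inequality bounds $\langle p-p',x-x'\rangle$ in terms of $L$ and $\operatorname{diam}X$. Two rules follow. The exponents of a type may be decreased, and a sum of functions of types $(\xi,1)$ and $(0,\eta)$ has type $(\xi,\eta)$. In both rules the new constant depends only on the old constants and $\operatorname{diam}X$.

The next fact is classical on the whole space. We need it on the orthant.

**Lemma 2.2.** *Let $f$ be convex and differentiable at the points of $\mathbb R^n_+$. Suppose that $\nabla f$ is $\alpha$-Hölder on bounded subsets of $\mathbb R^n_+$, where $0<\alpha\le1$. Then $f$ has type $(0,2\alpha/(1+\alpha))$ on each such subset.*

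**Proof.** Let $g=(p'-p)_+$ and $y=x+\sigma\|g\|^{1/\alpha-1}g\ge0$, where $0<\sigma\le1$. We have

$$f(x')+\langle p',y-x'\rangle\le f(y)\le f(x)+\langle p,y-x\rangle+C\|y-x\|^{1+\alpha}.$$

Hence $f(x)-f(x')-\langle p',x-x'\rangle\ge(\sigma-C\sigma^{1+\alpha})\|g\|^{1+1/\alpha}$. Fix $\sigma$ small, and add the same inequality with $x$ and $x'$ exchanged. This gives $\langle p-p',x-x'\rangle\ge c\|p-p'\|^{1+1/\alpha}$. ■

### 2.2. Reformulation of (1.2)

Let $R=\operatorname{diag}(r_iI_{n_i})$ and

$$P=(1+\mu)R+\beta\operatorname{diag}(A_i^TA_i)-\beta A^TA,\qquad H=\operatorname{diag}\Big(P,\frac1{\gamma\beta}I\Big).$$

The matrix $H$ is the one used in [13]. Since $A^TA\preceq m\operatorname{diag}(A_i^TA_i)$, condition (1.3) gives $P_0:=P-2\mu R\succ0$.

For a pair of points $w_-,w$, write $h=x-x_-$, $e=Ax-b$ and $\tilde\lambda=\lambda_--\beta e$. We call $(w_-,w,p,s)$ a *step* if

$$A^T\tilde\lambda=p-s+Ph,\qquad \lambda=\lambda_--\gamma\beta e,\tag{2.1}$$

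and

$$p\in\partial\theta(x),\qquad x\ge0,\quad s\ge0,\qquad s_jx_j=\mu R_{jj}h_j^2\ \text{ for every coordinate }j.\tag{2.2}$$

The $j$-th partial derivative of $d(\cdot,x_-)$ at $x$ is

$$\Big(1+\mu\frac{(x_-)_j}{x_j}\Big)h_j=(1+\mu)h_j-\mu\frac{h_j^2}{x_j}.\tag{2.3}$$

The optimality conditions in (1.2) therefore say that $(w^{k-1},w^k,p^k,s^k)$ is a step for suitable $p^k,s^k$. We call it step $k$, and use the notation $h^k,e^k,\tilde\lambda^k$ accordingly. By the KKT conditions, every $w^*\in\Omega^*$ gives a *stationary* step $(w^*,w^*,p^*,s^*)$.

The following lemma extends the contraction inequality [13, Lemma 4.4] to two arbitrary steps.

**Lemma 2.3.** *For two tuples satisfying (2.1), put $D=\|w_--w'_-\|_H^2-\|w-w'\|_H^2$. Then*

$$D=\|h-h'\|_P^2+(2-\gamma)\beta\|e-e'\|^2+2\langle p-p',x-x'\rangle-2\langle s-s',x-x'\rangle.\tag{2.4}$$

*If both are steps, then*

$$D\ge\|h-h'\|_{P_0}^2+(2-\gamma)\beta\|e-e'\|^2+2\langle p-p',x-x'\rangle\ge0,\tag{2.5}$$

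$$\langle s,x'\rangle+\langle s',x\rangle\le\tfrac12D+\mu\|h\|_R^2+\mu\|h'\|_R^2.\tag{2.6}$$

**Proof.** Expanding the squares gives

$$D=\|h-h'\|_P^2+\gamma\beta\|e-e'\|^2-2\langle P(h-h'),x-x'\rangle+2\langle e-e',\lambda-\lambda'\rangle.$$

Substituting (2.1) and $\lambda-\tilde\lambda=(1-\gamma)\beta e$ yields (2.4). For steps we have $\langle s,x\rangle=\mu\|h\|_R^2$, so (2.6) follows from (2.4) and the monotonicity of $\partial\theta$. Moreover,

$$s_jx_j'+s_j'x_j\ge2\sqrt{s_jx_js_j'x_j'}\ge2\mu R_{jj}h_jh_j'.$$

Thus $\langle s-s',x-x'\rangle\le\mu\|h-h'\|_R^2$, which gives (2.5). ■

### 2.3. Some Notation and Auxiliary Facts

We write

$$\Delta^k=w^k-w^{k-1}=(h^k,-\gamma\beta e^k),\qquad v_k=\|\Delta^k\|_H,\qquad\delta_k=\operatorname{dist}_H(w^k,\Omega^*).$$

By (2.5), the sequences $v_k$, $\delta_k$ and $\|w^k-w^*\|_H$, for $w^*\in\Omega^*$, are nonincreasing. Also,

$$\sum_{k>t}v_k^2\le C\delta_t^2,\tag{2.7}$$

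where $C$ depends only on $A$ and the parameters.

**Definition 2.4.** Fix $A$, $b$, the parameters and the types. The class $\mathcal C(L,M)$ consists of the pairs $(\theta,w^0)$ with $x^0>0$ such that:

1. for some $w^*\in\Omega^*$, the ball $\{w:\|w-w^*\|_H\le\|w^0-w^*\|_H\}$ lies in $\{w:\|w\|\le M\}$;
2. each $\theta_i$ has type $(\xi_i,\eta_i)$ with constant $L$ on $\{x_i\ge0:\|x_i\|\le M\}$.

This ball contains all iterates. It also contains their $H$-projections onto the closed convex set $\Omega^*$. For two steps in the ball, $D$ is bounded, so (2.5) gives

$$\|h-h'\|+\|e-e'\|\le CD^{1/2},\qquad\|x_S-x_S'\|\le CD^{\xi_S/2},\qquad\|p_S-p_S'\|\le CD^{\eta_S/2}.\tag{2.8}$$

Here a subscript $S$ on a vector or matrix selects the blocks in $S$. In (2.8) and throughout Section 3, constants depend only on $A$, $b$, $L$, $M$, the types and the parameters.

We use Hoffman's bound [12] in the following form. For each matrix $G$ there is $C_G$ such that

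$$\operatorname{dist}\big(z,\{y:Gy\le g\}\big)\le C_G\|(Gz-g)_+\|$$

for all $z$ and all $g$ for which the polyhedron is nonempty.

**Lemma 2.5.** *Let $(a_t)_{t\ge1}$ be nonnegative and nonincreasing, and let $\chi>0$. If $a_{2t}\le2^{-\chi-1}a_t+Bt^{-\chi}$ for $t\ge t_0$, then $a_t\le Ct^{-\chi}$, where $C$ depends only on $\chi$, $B$, $t_0$ and an upper bound for $a_1$.*

**Proof.** The numbers $b_t=t^\chi a_t$ satisfy $b_{2t}\le b_t/2+2^\chi B$. They are therefore bounded along $t=2^jt_0$, and monotonicity covers the other indices. ■

## 3. A Worst-case $O(t^{-K})$ Rate in the Non-ergodic Sense

Throughout this section, $(\theta,w^0)\in\mathcal C(L,M)$.

### 3.1. The Distance to the Solution Set

We begin with an error-bound argument of the usual kind.

**Lemma 3.1.** *If $\rho_0<1$, then $\delta_t^2\le Ct^{-\rho_0/(1-\rho_0)}$. If $\rho_0=1$, then $\delta_t$ converges Q-linearly to zero.*

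**Proof.** Let $w^*$ be the $H$-projection of $w^{k-1}$ onto $\Omega^*$, and compare step $k$ with the stationary step at $w^*$. Then $D\le\delta_{k-1}^2-\delta_k^2$. By (2.6) and (2.8),

$$\|x^k-x^*\|+\|p^k-p^*\|+\|h^k\|+\|e^k\|+\langle s^k,x^*\rangle\le CD^{\rho_0/2}.$$

Consider the polyhedron

$$Q=\{\lambda: A^T\lambda\le p^*,\ \langle b,\lambda\rangle\ge\langle p^*,x^*\rangle\}.$$

It contains $\lambda^*$, and $\{x^*\}\times Q\subseteq\Omega^*$ by the KKT conditions. With $y=p^k-p^*+Ph^k$, equation (2.1) gives

$$A^T\tilde\lambda^k-p^*=y-s^k\le y,\qquad \langle p^*,x^*\rangle-\langle b,\tilde\lambda^k\rangle=\langle s^k-y,x^*\rangle.$$

Hoffman's bound yields $\operatorname{dist}(\tilde\lambda^k,Q)\le CD^{\rho_0/2}$. Since $\|\lambda^k-\tilde\lambda^k\|\le C\|e^k\|$, we obtain

$$\delta_k^2\le C(\delta_{k-1}^2-\delta_k^2)^{\rho_0}.$$

This settles the cases $\rho_0=0$ and $\rho_0=1$. Otherwise, raise the inequality to the power $1/\rho_0$ and sum over $t<k\le2t$. The result is $\delta_{2t}^2\le C(\delta_t^2/t)^{\rho_0}$. Young's inequality and Lemma 2.5 give the assertion. ■

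**Remark 3.2.** Together with (2.7), Lemma 3.1 gives the exponent $1/(1-\rho_0)=K_0-1$ for $v_t^2$. The exponent $K$ lies in $[K_0-1,K_0]$. To reach it we must use the interaction between the blocks.

### 3.2. A Three-point Inequality

The next lemma is where partitions enter. Its use of Hoffman's bound is related to the Lipschitz dependence of the solutions of a linear program on the right-hand side [15].

**Lemma 3.3.** *Let $k_0,k_1,k_2\ge t$ and $v=v_t$. Let $\varepsilon\ge0$ be such that $\varepsilon^2$ is the sum of the quantities $D$ over the three pairs among the steps $k_0,k_1,k_2$. Then*

$$\big|\langle\Delta^{k_1}-\Delta^{k_0},w^{k_2}-w^{k_1}\rangle_H\big|\le C\big(\varepsilon^2+v^2+\min\{\varepsilon^\tau,v\varepsilon^{\rho_1}\}\big).$$

**Proof.** Label the three steps $0,1,2$. For any quantity $y$, write $[y]=y^1-y^0$ and $\{y\}=y^2-y^1$. Let $\mathcal E$ denote any term whose absolute value is at most $C(\varepsilon^2+v^2)$.

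By (2.2) and (2.6), $\langle s^a,x^c\rangle=\mathcal E$ for all $a,c\in\{0,1,2\}$. These vectors are nonnegative, so

$$\sum_j\big|[s]_j\big|\,\big|\{x\}_j\big|\le\langle s^0+s^1,x^1+x^2\rangle=\mathcal E.\tag{3.1}$$

For a block $i$, let $B_{ac}=\theta_i(x_i^a)-\theta_i(x_i^c)-\langle p_i^c,x_i^a-x_i^c\rangle\ge0$. By (2.5), $B_{ac}+B_{ca}\le\varepsilon^2/2$. The three-point identity for Bregman distances [5] gives

$$\langle[p_i],\{x_i\}\rangle=B_{20}-B_{21}-B_{10}=\mathcal E.$$

Combining this with (2.1) and (3.1), we have for every block

$$\langle[\tilde\lambda],A_i\{x_i\}\rangle=\langle(P[h])_i,\{x_i\}\rangle+\mathcal E.\tag{3.2}$$

Now fix $S$ and put $T=S^c$. Summing (3.2) over $S$ gives

$$|\langle[\tilde\lambda],A_S\{x_S\}\rangle|\le C\|[h]\|\,\|\{x_S\}\|+\mathcal E.\tag{3.3}$$

For the remaining blocks, let $y=A_T\{x_T\}=\{e\}-A_S\{x_S\}$. The system

$$A_Tz=y,\qquad |z|\le|\{x_T\}|\ \text{ coordinatewise}$$

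has the solution $\{x_T\}$, and the point $0$ violates it only by $\|y\|$. By Hoffman's bound it has a solution $z$ with $\|z\|\le C\|y\|$. Using (2.1) and (3.1), we get

$$\langle[\tilde\lambda],y\rangle=\langle[p_T]+(P[h])_T-[s_T],z\rangle=\langle[p_T]+(P[h])_T,z\rangle+\mathcal E.$$

Together with (3.3), this proves

$$|\langle[\tilde\lambda],\{e\}\rangle|\le C\big(\|[h]\|+\|[p_T]\|\big)\big(\|\{e\}\|+\|\{x_S\}\|\big)+\mathcal E.\tag{3.4}$$

By (2.8), the product in (3.4) is at most $C\varepsilon^{\xi_S+\eta_T}$. For the best $S$ this is $C\varepsilon^\tau$. We also have $\|[h]\|+\|\{e\}\|\le Cv$. Hence $T=\emptyset$ bounds the product by $Cv\varepsilon^{\min\xi_i}$, and $S=\emptyset$ bounds it by $Cv\varepsilon^{\min\eta_i}$. Therefore

$$|\langle[\tilde\lambda],\{e\}\rangle|\le C\min\{\varepsilon^\tau,v\varepsilon^{\rho_1}\}+\mathcal E.$$

Exchanging steps $0$ and $2$ gives the same bound for $|\langle\{\tilde\lambda\},[e]\rangle|$. Finally, sum (3.2) over all blocks and use $\lambda-\tilde\lambda=(1-\gamma)\beta e$. This gives

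$$\langle[\Delta],\{w\}\rangle_H=\langle P[h],\{x\}\rangle-\langle[e],\{\lambda\}\rangle=\langle[\tilde\lambda],\{e\}\rangle-\langle\{\tilde\lambda\},[e]\rangle+\mathcal E,$$

and the lemma follows. ■

### 3.3. The Rate

We compare one step with the displacement over $n$ steps, and then double $n$ repeatedly. Summing three-point defects over successive scales is an idea from Young's theory of integration [16].

**Theorem 3.4.** *Assume (1.3). If $\rho_0<1$, there is $C$, depending only on $A$, $b$, $L$, $M$, the types and the parameters, such that*

$$\|w^{t+1}-w^t\|_H^2\le Ct^{-K}\qquad\text{for all }t\ge1\text{ and all }(\theta,w^0)\in\mathcal C(L,M).$$

*If $\rho_0=1$, then $\delta_t$ and $v_t$ converge linearly to zero.*

**Proof.** The case $\rho_0=1$ follows from Lemma 3.1 and (2.7). If $\tau=1$, then $K=1$, and (2.7) with the monotonicity of $v_k$ suffices. So assume $\rho_0<1<\tau$.

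Fix $t$ and write $v=v_t$, $\delta=\delta_t$. We may assume $v>0$. For $k>t$ and $n\ge1$ set

$$f_n(k)=\frac1n\langle\Delta^k,w^{k+n}-w^k\rangle_H,\qquad I_n=\frac1t\sum_{k=t+1}^{2t}f_n(k).$$

Then $|f_n(k)|\le\min\{v^2,2v\delta/n\}$. Let $D(k,k+n)$ be the quantity $D$ for the steps $k$ and $k+n$. It telescopes in $k$, so

$$\sum_{k>t}D(k,k+n)\le\|w^{t+n}-w^t\|_H^2\le n^2v^2.\tag{3.5}$$

*Short lags.* By (2.8) and (3.5), the average of $\|\Delta^{k+j}-\Delta^k\|_H$ over $t<k\le2t$ is at most $Cjv/\sqrt t$. Since $f_n(k)=n^{-1}\sum_{j=1}^n\langle\Delta^k,\Delta^{k+j}\rangle_H$, we get

$$v_{2t}^2\le I_n+Cnv^2/\sqrt t.\tag{3.6}$$

*Doubling the lag.* We have the identity

$$f_{2n}(k)=\frac{f_n(k)+f_n(k+n)}2-\frac1{2n}\langle\Delta^{k+n}-\Delta^k,w^{k+2n}-w^{k+n}\rangle_H.$$

The average of $f_n(k+n)$ differs from $I_n$ by at most $2nv^2/t$. Apply Lemma 3.3 to the steps $k,k+n,k+2n$. By (3.5), the average of $\varepsilon^2$ is at most $6\varepsilon_n^2$, where $\varepsilon_n=nv/\sqrt t$. The bound in that lemma is concave and nondecreasing as a function of $\varepsilon^2$. Jensen's inequality therefore gives

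$$I_n\le I_{2n}+C\Big(\frac{nv^2}t+\frac{v^2}n+\frac v{\sqrt t}\min\{\varepsilon_n^{\tau-1},v\varepsilon_n^{\rho_1-1}\}\Big).\tag{3.7}$$

*Summation.* Fix an integer $n_0\ge1$. Let $n_1$ be the first of $n_0,2n_0,4n_0,\dots$ that is at least $n_0\delta/v$. Then $I_{n_1}\le2v^2/n_0$. Use (3.6) with $n=n_0$, and sum (3.7) over the values $n=2^jn_0<n_1$. We obtain

$$v_{2t}^2\le C\Big(\frac1{n_0}+\frac{n_0}{\sqrt t}\Big)v^2+Cn_0\frac{v\delta}t+C\Sigma,\qquad\Sigma=\frac v{\sqrt t}\sum_n\min\{\varepsilon_n^{\tau-1},v\varepsilon_n^{\rho_1-1}\},\tag{3.8}$$

with $C$ independent of $n_0$.

If $\rho_1=1$, then $\tau=2$ and $\Sigma\le2n_0v\delta/t$. If $\rho_1<1$, split the sum at $\varepsilon_n=v^{1/(\tau-\rho_1)}$. Both parts are geometric, because $\tau-1>0>\rho_1-1$. Hence

$$\Sigma\le Ct^{-1/2}v^{1+\frac{\tau-1}{\tau-\rho_1}}=C\,(v^2)^{1-\frac1{2K_1}}\,(t^{-K_1})^{\frac1{2K_1}}.$$

Lemma 3.1 gives $\delta^2/t^2\le Ct^{-K_0}$. Choose first $n_0$ and then $t_0$ large, and apply Young's inequality to the last two terms of (3.8). This yields

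$$v_{2t}^2\le2^{-K-1}v_t^2+Ct^{-K}\qquad(t\ge t_0).$$

Lemma 2.5 completes the argument. ■

**Remark 3.5.** The infeasibility and the objective error at $x^t$ are $O(t^{-K/2})$. Indeed, $\|e^t\|\le Cv_t$, and

$$\langle\lambda^*,e^t\rangle\le\theta(x^t)-\theta(x^*)\le\langle p^t,x^t-x^*\rangle\le\langle\tilde\lambda^t,e^t\rangle-\langle Ph^t,x^t-x^*\rangle+\mu\|h^t\|_R^2.$$

The proof of Theorem 3.4 uses the scheme only through (2.1)–(2.2). It therefore also covers $\mu=0$, that is, quadratic proximal terms with the constraints $x_i\ge0$ kept in the subproblems.

## 4. Lower Bounds

We show that $K_0$ is attained by a slow drift in one block, and $K_1$ by a slow oscillation along a chain of blocks.

In all examples, $w^*=(\mathbf 1,0)$ is a saddle point. A block that is not needed is made *idle*: it has one variable, the cost $\frac12(x_i-1)^2$, and its own constraint $x_i=1$. It starts at $x_i=1$ with zero multiplier. An idle block has every type on bounded sets and never moves, so we omit it from the notation.

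The constructions contain a small number $\kappa\in(0,1)$ that does not depend on $t$. Within the proofs, $c$ and $C$ are positive constants independent of both $t$ and $\kappa$.

Define

$$\psi_\xi(y)=\tfrac\xi2|y|^{2/\xi}\quad(0<\xi\le1),\qquad\psi_0(y)=\tfrac12(|y|-1)_+^2.$$

This function is superlinear and has type $(\xi,1)$ on bounded intervals. Conjugation exchanges points and subgradients. Hence the conjugate of any positive multiple of $\psi_\xi$ is finite and has type $(1,\xi)$ on bounded intervals. That conjugate is nonnegative and vanishes only at $0$. For $0<\varepsilon\le1$,

$$|y|\le\varepsilon^\xi\quad\Longrightarrow\quad\psi_\xi(y)\le\varepsilon^2\ \text{ and }\ |\psi_\xi'(y)|\le\varepsilon^{2-2\xi}|y|.\tag{4.1}$$

### 4.1. Drift in One Block

Let $\rho=\rho_0<1$ and $\varepsilon=t^{-1/(2-2\rho)}$. Put $G(y)=\psi_\rho(y)+y^2/(2t)$ and $g=G'$. Choose a block $i$ with $\min\{\xi_i,\eta_i\}=\rho$, give it one variable, and make all other blocks idle.

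- **Example A**, if $\xi_i=\rho$. Take $A_i=0$, $\theta_i(1+u)=G(u)$ and $x_i^0=1+\varepsilon^\rho$.
- **Example B**, if $\eta_i=\rho$. Impose $x_i=1$, so that $A=I$. Take $\theta_i(1+u)=(\kappa G)^*(u)$, $x_i^0=1$ and $\lambda_i^0=\kappa\varepsilon^\rho$.

On bounded intervals these costs have types $(\rho,1)$ and $(1,\rho)$ respectively, with constants independent of $t$. In Example B we use here that $|g|\ge|\psi_\rho'|$, so the subgradients are bounded uniformly in $t$.

**Lemma 4.1.** *In Example A, and in Example B with $\kappa$ small enough, $t^{K_0}v_{t+1}^2$ is bounded below by a positive constant.*

**Proof.** We have $(\varepsilon^\rho/t)^2=t^{-K_0}$. By (4.1),

$$|y|/t\le|g(y)|\le2|y|/t\qquad(|y|\le\varepsilon^\rho).\tag{4.2}$$

Write $x_i^k=1+u^k$ and $c_k=r_i(1+\mu x_i^{k-1}/x_i^k)$.

In Example A, (2.3) gives $c_k(u^{k-1}-u^k)=g(u^k)$. Thus $0<u^k<u^{k-1}\le1$ and $r_i\le c_k\le3r_i$. By (4.2),

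$$u^{t+1}\ge\Big(1+\frac2{r_it}\Big)^{-t-1}\varepsilon^\rho\ge c\varepsilon^\rho,\qquad u^t-u^{t+1}\ge\frac{u^{t+1}}{3r_it}\ge\frac{c\varepsilon^\rho}t.$$

In Example B, put $a=\kappa\varepsilon^\rho$ and drop the index $i$. The iteration is

$$u^k=\kappa g(p^k),\qquad p^k=\lambda^{k-1}-\beta u^k-c_k(u^k-u^{k-1}),\qquad\lambda^k=\lambda^{k-1}-\gamma\beta u^k.$$

Since $\|w^k-w^*\|_H$ is nonincreasing, $|u^k|+|\lambda^k|\le Ca$. For small $\kappa$ it follows that $c_k\le C$ and $|p^k|\le Ca\le\varepsilon^\rho$. Then (4.2) gives $|u^k|\le C\kappa a/t$, and consequently $|p^{t+1}-a|\le C\kappa a\le a/2$. Therefore

$$|\lambda^{t+1}-\lambda^t|=\gamma\beta\kappa\, g(p^{t+1})\ge c\kappa^2\varepsilon^\rho/t.\qquad■$$

### 4.2. Oscillation along a Chain of Blocks

In this subsection $\rho=\rho_1<1$ and $\tau<2$. The absence of a partition with value greater than $\tau$ produces the chain we need.

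**Lemma 4.2.** *There are distinct indices $i_1,\dots,i_J$ and numbers $\rho=\zeta_0<\zeta_1<\dots<\zeta_J=\tau-\rho$ such that*

$$\xi_{i_j}\le\zeta_{j-1},\qquad\eta_{i_j}\le\tau-\zeta_j\qquad(j=1,\dots,J).\tag{4.3}$$

**Proof.** We claim that the intervals $[\xi_i,\tau-\eta_i]$, some possibly empty, cover $[\rho,\tau-\rho]$. Suppose that a point $\zeta$ is not covered, and let $S=\{i:\xi_i>\zeta\}$. Then $\eta_i>\tau-\zeta$ for $i\notin S$. The set $S^c$ is nonempty because $\min\xi_i\le\rho\le\zeta$. The set $S$ is nonempty because $\min\eta_i\le\rho\le\tau-\zeta$. Hence $\xi_S+\eta_{S^c}>\tau$, a contradiction.

Note that $\rho<1\le\tau-\rho$. Given $\zeta_{j-1}<\tau-\rho$, one of these finitely many closed intervals contains $\zeta_{j-1}$ and a point to its right. Let $i_j$ be its index, and set $\zeta_j=\min\{\tau-\eta_{i_j},\tau-\rho\}$. No index can recur, so the process ends at $\tau-\rho$. ■

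**Example C.** Relabel so that $i_j=j$, and make the blocks $j>J$ idle. For $j\le J$ let $x_j=(1+u_j,1+z_j)\in\mathbb R^2$. With the convention $u_{J+1}=0$, impose

$$z_j-u_{j+1}=0\qquad(j=1,\dots,J).$$

This defines $A$ and $b$ independently of $t$. Put

$$\varepsilon=t^{-1/(2-2\rho)},\qquad\omega_j=\varepsilon^{\zeta_j-\zeta_{j-1}}\le1,\qquad\omega=\omega_1\cdots\omega_J=\varepsilon^{\tau-2\rho},$$

and take the costs

$$\theta_j(x_j)=\kappa^3\psi_{\xi_j}(u_j)+\kappa^3\psi_{\xi_j}(z_j)+(\kappa^3\psi_{\eta_j})^*(z_j-\omega_ju_j).\tag{4.4}$$

On bounded sets, the first two terms together have type $(\xi_j,1)$ and the third has type $(0,\eta_j)$. So $\theta_j$ has type $(\xi_j,\eta_j)$ with a constant independent of $t$. The unique solution is $x^*=\mathbf 1$. We also record that

$$t\varepsilon^2=\varepsilon^{2\rho},\qquad t\omega^2=\varepsilon^{2(\tau-1-\rho)}\le1,\qquad t\omega=\varepsilon^{\tau-2}\to\infty.\tag{4.5}$$

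Each block acts like a lever that nearly enforces $z_j=\omega_ju_j$. Along the chain, the primal amplitudes decrease and the dual amplitudes increase. Condition (4.3) will ensure that neither amplitude is large enough for the regularity of a block to damp the motion within $t$ iterations.

We first describe the slow mode when the relations $z_j=\omega_ju_j$ hold exactly. Let $\mathcal X\subset\mathbb R^{2J}$ be the subspace they define.

**Lemma 4.3.** *For large $t$ there are $\sigma>0$, $X\in\mathcal X$, $\Lambda\in\mathbb R^J$ and numbers $\pi_j$ such that $\|X\|_P=\|\Lambda\|=1$, $AX=\sigma\Lambda$, and the vector $Y=A^T\Lambda-\sigma PX$ has blocks $Y_j=\pi_j(-\omega_j,1)$. Moreover,*

$$c\omega\le\sigma\le C\omega,\qquad\|X_j\|\le C\varepsilon^{\zeta_{j-1}-\rho},\qquad|\pi_j|\le C\varepsilon^{\tau-\rho-\zeta_j}.\tag{4.6}$$

**Proof.** Let $X$ minimize $\|AX\|$ over $\{X\in\mathcal X:\|X\|_P=1\}$, and let $\sigma$ be the minimum. The vector in $\mathcal X$ with $u_1=1$ and $u_{j+1}=z_j$ for $j<J$ has an image of norm $\omega$. Hence $\sigma\le C\omega$.

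Write $X_j=(u_j,\omega_ju_j)$. Since $|\omega_ju_j-u_{j+1}|\le\sigma$, we have

$$|u_{j+1}-\omega_1\cdots\omega_ju_1|\le J\sigma\qquad(j=1,\dots,J).$$

This gives the bound on $\|X_j\|$. As $\sigma\to0$ and $\|X\|_P=1$, it also gives $|u_1|\ge c$. Taking $j=J$ then yields $\sigma\ge c\omega$.

Set $\Lambda=AX/\sigma$. The optimality condition for $X$ is $Y\perp\mathcal X$, so $Y$ has the stated form. The $j$-th block of $A^T\Lambda$ is $(-\Lambda_{j-1},\Lambda_j)$, where $\Lambda_0=0$. Therefore

$$\pi_j=\Lambda_j+O(\omega),\qquad\omega_j\pi_j=\Lambda_{j-1}+O(\omega).$$

It follows that $|\pi_J|\le C$ and $|\pi_{j-1}|\le\omega_j|\pi_j|+C\omega$. By downward induction, $|\pi_j|\le C\omega_{j+1}\cdots\omega_J$, which is the last bound in (4.6). ■

**Lemma 4.4.** *In Example C, let $a=\kappa\varepsilon^\rho$ and $w^0=(\mathbf 1,\sqrt{\gamma\beta}\,a\Lambda)$. If $\kappa$ is small enough, then $t^{K_1}v_{t+1}^2$ is bounded below by a positive constant for all large $t$.*

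**Proof.** *A reference sequence.* Starting from $U_0=0$ and $V_0=\sqrt{\gamma\beta}\,a$, solve

$$W_k=V_{k-1}-\beta\sigma U_k,\qquad U_k=U_{k-1}+\sigma W_k,\qquad V_k=V_{k-1}-\gamma\beta\sigma U_k.$$

Put $\bar w^k=(\mathbf 1+U_kX,V_k\Lambda)$ and $\bar p^k=W_kY$. By Lemma 4.3, the tuple $(\bar w^{k-1},\bar w^k,\bar p^k,0)$ satisfies (2.1), and $\bar w^0=w^0$.

Let $Z_k=U_k+\mathrm iV_k/\sqrt{\gamma\beta}$ and $\phi=\sqrt{\gamma\beta}\,\sigma$. Then $\|\bar w^k-\bar w^{k'}\|_H=|Z_k-Z_{k'}|$, and

$$Z_k-Z_{k-1}=-\mathrm i\phi Z_k+(\gamma-1)\beta\sigma^2U_k.$$

Hence $Z_k=Z_{k-1}\exp(-\mathrm i\phi+O(\phi^2))$. By (4.5), $ca\le|Z_k|\le Ca$ for $k\le2t$. Let $n=\lceil\pi/\phi\rceil$. For large $t$ we have $n\le t$ and $Z_{t+n}=-Z_t(1+O(\phi))$. Thus

$$\|\bar w^{t+n}-\bar w^t\|_H\ge c_1a,\tag{4.7}$$

where $c_1>0$ is independent of $t$ and $\kappa$.

*Approximate subgradients.* Let $1\le k\le2t$. By (4.3) and (4.6), for small $\kappa$,

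$$\|U_kX_j\|\le C\kappa\varepsilon^{\zeta_{j-1}}\le\varepsilon^{\xi_j},\qquad|W_k\pi_j|\le C\kappa\varepsilon^{\tau-\zeta_j}\le\varepsilon^{\eta_j}.$$

The first estimate and (4.1) give $\theta(\bar x^k)\le2J\kappa^3\varepsilon^2$. Next apply Fenchel's inequality to the last term of (4.4), with dual variable $W_k\pi_j$. The second estimate and $Y\perp X$ give, for every $x$,

$$\theta(x)\ge\langle\bar p^k,x-\mathbf 1\rangle-J\kappa^3\varepsilon^2=\langle\bar p^k,x-\bar x^k\rangle-J\kappa^3\varepsilon^2.$$

Since $p^k\in\partial\theta(x^k)$, we conclude that

$$\langle p^k-\bar p^k,x^k-\bar x^k\rangle\ge\theta(x^k)-\theta(\bar x^k)-\langle\bar p^k,x^k-\bar x^k\rangle\ge-3J\kappa^3\varepsilon^2.\tag{4.8}$$

*Comparison with the iterates.* We have $\|w^k-w^*\|_H\le a\le\kappa$. For small $\kappa$, all coordinates of $x^k$ are therefore at least $1/2$. By (2.2) and (2.7),

$$\sum_k\|s^k\|\le C\sum_k\|h^k\|^2\le Ca^2.$$

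Also $\|x^k-\bar x^k\|\le Ca$ for $k\le2t$. Apply (2.4) to the two sequences, sum over the iterations, and use (4.8) and (4.5). For $k\le2t$ we obtain

$$\|w^k-\bar w^k\|_H^2\le12J\kappa^3t\varepsilon^2+Ca^3\le C\kappa a^2.$$

Fix $\kappa$ so small that the right-hand side is at most $(c_1a/4)^2$. Then (4.7) and the monotonicity of $v_k$ give

$$nv_{t+1}\ge\|w^{t+n}-w^t\|_H\ge c_1a/2.$$

Hence $v_{t+1}\ge ca\omega=c\kappa\varepsilon^{\tau-\rho}=c\kappa t^{-K_1/2}$. ■

### 4.3. The Exact Exponent

**Theorem 4.5.** *Let $m\ge2$, and let types $(\xi_i,\eta_i)$ with $\rho_0<1$ be given. There are $A$ and $b$, with $n_i\le2$ and with $A$ of full row rank and entries in $\{0,\pm1\}$, that have the following property. For all parameters satisfying (1.3), there are $L,M,c,C>0$ such that*

$$ct^{-K}\le\sup_{(\theta,w^0)\in\mathcal C(L,M)}\|w^{t+1}-w^t\|_H^2\le Ct^{-K}\qquad\text{for all large }t.$$

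*The lower bound holds already among problems whose unique solution is $x^*=\mathbf 1$.*

**Proof.** The upper bound is Theorem 3.4. If $K=K_0$, use Lemma 4.1. Otherwise $K_1<K_0$. Then $\rho_1<1$, and also $\tau<2$, because $\tau=2$ would give $K_1=1+1/(1-\rho_1)\ge K_0$. So Lemma 4.4 applies.

In each example $\|w^0-w^*\|_H$ is bounded independently of $t$, which fixes $M$. The type constants on bounded sets are independent of $t$, which fixes $L$. ■

## 5. Some Consequences

The table evaluates (1.4) in several cases. By Theorem 4.5, every entry is sharp.

| Assumption on the blocks | $K$ |
|---|---|
| at least one block is only assumed convex | $1$ |
| all are uniformly convex of order $q\ge2$ | $\min\{2,\ q/(q-2)\}$ |
| all have $\alpha$-Hölder gradients | $\min\{2,\ (1+\alpha)/(1-\alpha)\}$ |
| each is of one of the two preceding kinds, and both kinds occur | $\max\{1,\ 2/q+2\alpha/(1+\alpha)\}$ |

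In particular, $K=2$ when some blocks are strongly convex and all the others have Lipschitz gradients. The next result shows that the exponent cannot be found by examining a bounded number of blocks at a time.

**Corollary 5.1.** *Let $m\ge3$ and $(\xi_i,\eta_i)=\big(\frac{i-1}{m-1},\frac{m-i}{m-1}\big)$. Then $K=m/(m-1)$, and deleting any block strictly increases $K$.*

**Proof.** Here $\rho_0=\rho_1=0$, so $K=\tau$. If $S$ is empty or contains $1$, then $\xi_S+\eta_{S^c}\le1$. If $j=\min S\ge2$, then

$$\xi_S+\eta_{S^c}\le\xi_j+\eta_{j-1}=\frac m{m-1},$$

with equality for $S=\{j,\dots,m\}$.

After any deletion we still have $K_0=2$. Deleting a block $1<i<m$ gives $K_1=\tau=1+2/(m-1)$. Deleting block $1$ or block $m$ gives $\rho_1=1/(m-1)$ and $\tau=1+\rho_1$, so that $K_1=1+1/(m-2)$. ■

For $m=3$ the types are $(0,1)$, $(\frac12,\frac12)$ and $(1,0)$. Any two give $K=2$, and the three together give $K=3/2$.

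We can also determine the exponent under the rank assumption of [13, Theorems 5.3 and 5.4].

**Corollary 5.2.** *If $A$ has full column rank and (1.3) holds, then $\|w^{t+1}-w^t\|_H^2=O(t^{-2})$ for arbitrary convex $\theta_i$. The worst-case exponent $2$ is attained with $A=I$.*

**Proof.** We have $\|x-x'\|\le C\|e-e'\|$, so (2.8) holds with all $\xi_i=1$ and all $\eta_i=0$. Section 3 uses the types only through (2.8), and these values give $K=2$. Example B with $\rho=0$ gives the lower bound. ■

**Remark 5.3.** The upper bound extends to the inexact scheme [13, Algorithm 2], in which the subproblem solutions at iteration $k$ have errors at most $\nu_k$. Suppose that the types hold on every bounded subset of the orthant, that $K<\infty$, and that $\sum_{k\ge t}\nu_k=O(t^{-K/2})$. By (2.5), the exact iteration map is $H$-nonexpansive, so the inexact iterates are bounded. The exact sequence started at $w^{\lfloor t/2\rfloor}$ stays within $C\sum_{k\ge\lfloor t/2\rfloor}\nu_k$ of them. Since the constant in Theorem 3.4 is uniform over these starting points, $\|w^{t+1}-w^t\|_H^2=O(t^{-K})$.

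## 6. Conclusions

We have determined the worst-case non-ergodic exponent of the scheme (1.2), under the conditions (1.3), for every assignment of uniform convexity and Hölder smoothness orders to the blocks. Every partition of the blocks limits how strongly the iterates can oscillate, and a chain of blocks attains the limit set by the best partition whenever that limit determines the rate. The only other obstruction is drift in a single block.

Sharpness refers to the uniform bound over $\mathcal C(L,M)$ for a suitable matrix. A particular matrix or a particular objective may give faster convergence. The constant in the upper bound involves Hoffman constants of $A$ and $(A,b)$, and we have not optimized this dependence.

## References

[1] A. Auslender, M. Teboulle, and S. Ben-Tiba. A logarithmic-quadratic proximal method for variational inequalities. *Comput. Optim. Appl.*, 12:31–40, 1999.

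[2] J. Bai, Y. Ma, H. Sun, and M. Zhang. Iteration complexity analysis of a partial LQP-based alternating direction method of multipliers. arXiv:2103.16752, 2021.

[3] J. M. Borwein, G. Li, and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.*, 27:1–33, 2017.

[4] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel J. Math.*, 29:329–345, 1978.

[5] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3:538–543, 1993.

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

[7] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, 2017.

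[8] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.*, 42:783–805, 2017.

[9] W. Deng, M.-J. Lai, Z. Peng, and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *J. Sci. Comput.*, 71:712–736, 2017.

[10] B. S. He, L. S. Hou, and X. M. Yuan. On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. *SIAM J. Optim.*, 25:2274–2312, 2015.

[11] B. S. He, H. K. Xu, and X. M. Yuan. On the proximal Jacobian decomposition of ALM for multiple-block separable convex minimization problems and its relationship to ADMM. *J. Sci. Comput.*, 66:1204–1217, 2016.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[13] M. Li and X. M. Yuan. The augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal regularization for multiple-block separable convex programming. *SMAI J. Comput. Math.*, 4:81–120, 2018.

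[14] T. Y. Lin, S. Q. Ma, and S. Z. Zhang. On the global linear convergence of the ADMM with multiblock variables. *SIAM J. Optim.*, 25:1478–1497, 2015.

[15] O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM J. Control Optim.*, 25:583–595, 1987.

[16] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 67:251–282, 1936.
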